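# LOWER BOUNDS FOR THE BREGMAN–LIPSCHITZ CONSTANTS OF WEAKLY CONTINUOUS EQUILIBRIUM PROBLEMS IN REARRANGEMENT-INVARIANT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two standing hypotheses of a recent inertial extragradient method: the Bregman–Lipschitz-type condition and joint weak continuity. The space is a reflexive rearrangement-invariant function space, and the feasible set has interior points. The Bregman function is any differentiable rearrangement-invariant convex function that is bounded on bounded sets. On $[0,1]$, the two hypotheses force the Lipschitz-type condition of $L_2$ near each interior point, for uniformly small increments of mean zero. On the half-line, they force the operator of a variational inequality to be constant whenever the space contains a bounded function outside $L_2$. This criterion is exact for $p$-uniformly convex and uniformly smooth spaces. Finally, we consider Nash–Cournot bifunctions with compact coefficients on $L_p[0,1]$, $p>2$, and feasible sets that avoid the origin. Their best constant over rearrangement-invariant $(1+\varepsilon)$-renormings has exact order $\varepsilon^{-(1-2/p)}$ times their Hilbert space constant.

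**Keywords.** Bregman–Lipschitz condition; Convex order; Equilibrium problem; Rearrangement-invariant space; Variational inequalities.

**2020 Mathematics Subject Classification.** 46E30, 47J20, 65K15, 90C33.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed, and convex. Given $f:C\times C\to\mathbb R$, the equilibrium problem asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall\,y\in C.\tag{1.1}$$
The variational inequality for $A:C\to E^*$ is the case $f_A(x,y)=\langle Ax,y-x\rangle$.

In [13], Quoc, Muu, and Nguyen solved (1.1) in Euclidean spaces by an extragradient method. They used the Lipschitz-type condition of Mastroeni [10]:
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{1.2}$$
Hieu and Strodiot [8] treated 2-uniformly convex spaces, where the squares in (1.2) are dominated by a Bregman distance. We note that this route is closed in $L_p$, $p>2$, which carries no strongly convex function that is bounded on a ball (see [5]).

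In [7], Eskandani, Raeisi, and Rassias replaced the squares in (1.2) by the Bregman distance of a convex function $g$. Related conditions are relative smoothness [2] and relative Lipschitzness [6].

Recently, Mewomo, Godwin, and Alakoya [11] combined this Bregman–Lipschitz-type condition with joint weak continuity of $f$. They obtained a strongly convergent inertial method in $p$-uniformly convex and uniformly smooth spaces. Their step sizes $\rho_n$ are self-adaptive, and the analysis rests on the estimate
$$\rho_n\ge\min\Big\{\rho_0,\frac{\mu}{\max\{c_1,c_2\}}\Big\},\qquad \mu\in(0,1).\tag{1.3}$$

It is natural to ask how far beyond Hilbert spaces these hypotheses reach, and how much a better norm or Bregman function can add. In this paper, we address both questions for rearrangement-invariant geometries, which include the reflexive Lebesgue, Orlicz, and Lorentz spaces. Assume that $C$ has interior points, $f$ is jointly weakly continuous, and $g$ is admissible in the sense of Definition 2.1. We prove the following.

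1. On $[0,1]$, the Bregman condition implies (1.2) *in the norm of $L_2$*, near each interior point and for uniformly small increments of mean zero. The mean is unrestricted if $\nabla g$ is Lipschitz on bounded sets (Theorem 4.1).
2. On $[0,\infty)$, suppose that $E$ contains a bounded function outside $L_2$. Then only constant operators satisfy the condition. This applies to every smooth rearrangement-invariant renorming of $L_p$, $p>2$. The criterion is exact among the spaces considered in [11] (Theorems 4.2, 4.4, and 4.5).
3. On $L_p[0,1]$, $p>2$, renorming helps at a definite cost. For Nash–Cournot bifunctions with compact coefficients and $0\notin C$, the best constant under distortion $1+\varepsilon$ has order $\varepsilon^{-(1-2/p)}$ times the $L_2$ constant. We construct norms that attain this order (Theorem 4.3).

We are not aware of earlier necessary conditions of this kind. Kwapień's theorem [9] factors linear maps from spaces of type 2 into spaces of cotype 2 through *some* Hilbert space. Here the problem is nonlinear and the Hilbert space is prescribed.

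Two of our tools are classical. Testing weak continuity on oscillating functions is familiar from Opial [12] and from Young measures [15]. Monotonicity in the convex order comes from majorization theory [14]. The mean plays a similarly exceptional role in the "collapse to the mean" results for law-invariant functionals [3].

Section 2 collects these tools, and Section 3 describes our two constructions. Section 4 proves the bounds and applies them to variational inequalities. Section 5 tests the hypotheses on examples, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence, $\mathbb B(y,r)$ for an open ball, and $\|\cdot\|_p$ for the $L_p$ norm, with $1/p+1/q=1$. The letter $K$ denotes positive constants that may change from line to line.

Let $I$ be $[0,1]$ or $[0,\infty)$. The second case includes $\mathbb R^d$, by a measure isomorphism. Let $E$ be a reflexive rearrangement-invariant (r.i.) Banach function space on $I$ with $\|1_{[0,1]}\|=1$. We use three standard facts [4]:

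- dominated almost everywhere convergence implies convergence in $E$;
- $C_c(I)$ is dense in $E$;
- bounded subsets of $E$ are bounded in $L_1$ of every bounded interval.

Two functions are *equidistributed* if the preimages of each Borel subset of $\mathbb R\setminus\{0\}$ have equal measure.

**Definition 2.1.** A function $g:E\to\mathbb R$ is *admissible* if it is convex, Gâteaux differentiable, bounded on bounded sets, and takes equal values at equidistributed functions. We put
$$\Delta_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle,\qquad S(y;h)=g(y+h)+g(y-h)-2g(y).$$

For example, $\frac1p\|\cdot\|_\circ^p$ is admissible for every $p>1$ and every equivalent smooth r.i. norm $\|\cdot\|_\circ$. The function $S(y;\cdot)$ is even and convex, and it vanishes at $0$.

The *defect* of a bifunction is
$$d_f(y;h,k)=f(y+h,y+k)-f(y+h,y)-f(y,y+k).$$
In particular, $d_{f_A}(y;h,k)=\langle A(y+h)-Ay,k\rangle$. The hypotheses of [11] are as follows.

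**Assumption 2.1.**

(A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A2) $d_f(y;x-y,z-y)\le c_1\Delta_g(y,x)+c_2\Delta_g(y,z)$ for all $x,y,z\in C$.

(A3) Each $f(x,\cdot)$ is convex, lower semicontinuous, and subdifferentiable.

(A4) $f(x_n,y_n)\to f(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$.

**Lemma 2.1.** *If (A2) holds and $c=\max\{c_1,c_2\}$, then*
$$d_f(y;h,k)\le c\big(S(y;2h)+S(y;2k)\big)\qquad(y,\ y+h,\ y+k\in C).\tag{2.1}$$
*The same is true if the arguments of either distance in (A2) are interchanged.*

*Proof.* We have $\Delta_g(y+h,y)\le S(y;h)\le S(y;2h)$. Moreover,
$$\Delta_g(y,y+h)\le g(y)-2g(y+h)+g(y+2h)\le S(y;2h),$$
because $3g(y)\le2g(y+h)+g(y-2h)$. □

For the scalar function $\psi(u)=|u|^p/p$, $p>1$, we recall that, with constants depending only on $p$,
$$\Delta_\psi(u,v)\asymp(|u|+|v|)^{p-2}(u-v)^2.\tag{2.2}$$

We describe oscillating sequences by functions on
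$$\Omega=(I\times[0,1])\sqcup R.$$
If $I=[0,1]$, then $R=\emptyset$. Otherwise, $R$ is any finite disjoint union of bounded rectangles. Each $x\in E$ is identified with the function equal to $x(t)$ at $(t,s)$ and to $0$ on $R$.

Let $E(\Omega)$ consist of the functions equidistributed with an element of $E$, with the norm and $g$ extended accordingly. Composition with a measure-preserving map $I\to\Omega$ is a linear isometry $E(\Omega)\to E$ that preserves $g$. Hence $g$ remains convex and differentiable on $E(\Omega)$. For $F\in E(\Omega)$, put $\bar F(t)=\int_0^1F(t,s)\,ds$.

**Lemma 2.2.** *There are measure-preserving maps $T_n:I\to\Omega$ such that $F\circ T_n\rightharpoonup\bar F$ for all $F\in E(\Omega)$, and $x\circ T_n\to x$ for all $x\in E$.*

*Proof.* Map each interval $[j/n,(j+1)/n)\subset I$ to the strip above it in a measure-preserving way, and call the resulting map $T_n^0$. If $R=\emptyset$, take $T_n=T_n^0$. Otherwise, use $T_n^0$ on $[0,n)$, map $[n,n+|R|)$ to $R$ preserving measure, and use $T_n^0(t-|R|)$ thereafter.

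For $\varphi\in C_c(I)$, we have $\varphi\circ T_n\to\varphi$ uniformly, with supports in a fixed bounded interval. Density gives the second assertion. Also,
$$\int_I(\varphi\circ T_n)(F\circ T_n)=\int_I\varphi\bar F,$$
so $\int\varphi\,(F\circ T_n)\to\int\varphi\bar F$. Since $\{F\circ T_n\}$ is bounded and $E$ is reflexive, the first assertion follows. □

**Lemma 2.3** (cf. [14]). *Let $B\subset\Omega$ be a finite union of bounded rectangles. Let $F,F'\in E(\Omega)$ be bounded on $B$ and equal outside $B$. If $\int_B\varphi(F)\le\int_B\varphi(F')$ for all smooth convex $\varphi$, then $g(F)\le g(F')$.*

*Proof.* Identify $B$ with an interval and rearrange both functions decreasingly on it. This does not change the values of $g$. Now average both functions over $N$ equal cells of $B$. The first vector of averages is majorized by the second. By the Hardy–Littlewood–Pólya theorem, it is a convex combination of permutations of the second. Convexity and invariance of $g$ give the inequality for the averaged functions. Let $N\to\infty$. □

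## 3. THE CONSTRUCTIONS

This section introduces the test functions for the lower bounds and the norms for the upper bound. The lower bounds use the following setting.

**Assumption 3.1.**

(1) $E$ is a reflexive r.i. space on $I$, and $g$ is admissible.

(2) $C\subset E$ is closed and convex, and contains $\mathbb B(y_0,r)$.

(3) $f$ satisfies (A2) and (A4), and $c=\max\{c_1,c_2\}$.

**Construction 3.1.** Test functions near $y_0$.

**Initialization.** Put $U=\mathbb B(y_0,r/8)$. By dominated convergence, choose $\theta\in(0,\frac12]$ with
$$2\theta\|y_0\|+\|y_01_{I\times[0,\theta]}\|<r/4.$$
Take $L=1$ if $I=[0,1]$, and any $L>0$ otherwise. Set $B=[0,L]\times[0,\theta]$.

**Step 1.** For $y\in U$, let $V_y$ equal $0$ on $B\cup R$, $y/(1-\theta)$ on $[0,L]\times(\theta,1]$, and $y$ elsewhere. We have $\|V_{y_0}-y_0\|<r/4$ and $\|V_y-V_{y_0}\|\le2\|y-y_0\|$. Therefore,
$$\bar V_y=y,\qquad\|V_y-y_0\|<r/2.\tag{3.1}$$

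**Step 2.** Let $Z(t,s)=2s/\theta-1$ on $B$, and $Z=0$ elsewhere. Then $\bar Z=0$.

**Step 3.** For bounded $h$ vanishing outside $[0,L]$, let
$$h^\sharp=\frac2\theta\,h\,1_{B\cap\{|Z|\le1/2\}}.$$
Then $\overline{h^\sharp}=h$.

**Construction 3.2.** Norms on $L_p[0,1]$ for $p>2$ and $0<\varepsilon\le1$.

**Step 1.** Fix an even function $\chi\in C_c^\infty(-2,2)$ with $\chi\ge0$ and $\chi(u)=u^2$ on $[-1,1]$. For a small $\kappa=\kappa(p)>0$, set
$$\Psi(u,v)=\tfrac12|u|^p+v^p+\kappa v^p\chi(u/v)\quad(v>0),\qquad\Psi(u,0)=\tfrac12|u|^p.$$

**Step 2.** Define
$$N_\varepsilon(x)^p=\tfrac12\|x\|_p^p+\int_0^1\Psi\big(x(t),\varepsilon^{1/p}\|x\|_p\big)\,dt.$$

**Remark 3.1.** (i) By (A4), $f$ sees only the averages of the test functions, whereas $g$ sees only their distributions. Construction 3.1 places the increment where the base point is uniformly distributed. There, an increment of mean zero changes the distribution only to second order.

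(ii) The lower bounds use neither (A1) nor (A3).

(iii) Our results concern the hypotheses of [11] and the guarantee (1.3). They do not assert that the algorithm diverges when (A2) fails.

## 4. ANALYSIS OF THE CONSTANTS

We begin with three lemmas.

**Lemma 4.1.** *Let Assumption 3.1 hold, and let $Y,H,H'\in E(\Omega)$ satisfy $\|Y-y_0\|+\max\{\|H\|,\|H'\|\}<r$. Then*
$$d_f(\bar Y;\bar H,\bar H')\le c\big(S(Y;2H)+S(Y;2H')\big).$$

*Proof.* Since $y_0\circ T_n\to y_0$, the compositions of $Y$, $Y+H$, and $Y+H'$ with $T_n$ lie in $C$ for large $n$. Apply (2.1) to them. The right side does not depend on $n$. The left side converges to $d_f(\bar Y;\bar H,\bar H')$ by Lemma 2.2 and (A4). □

**Lemma 4.2.** *Let $B\subset\Omega$ be a finite union of bounded rectangles, and let $\mathbb E$ denote the average over $B$. Let $Z$ and $\eta$ vanish outside $B$ and be independent on $B$. Suppose that $Z$ is uniform on $[-1,1]$, $|\eta|\le\frac14$, and $\mathbb E\eta=0$. If $Y\in E(\Omega)$ equals $\sigma+aZ$ on $B$, with constants $\sigma\in\mathbb R$ and $a>0$, then*
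$$S\big(Y;a\eta1_{\{|Z|\le1/2\}}\big)\le2\big(g(Y+\tau aZ)-g(Y)\big),\qquad\tau=3\,\mathbb E\eta^2.$$

*Proof.* Let $\varphi$ be smooth and convex. Put $D=\varphi'(\frac34)-\varphi'(-\frac34)$ and $\Phi(e)=\int_{-1/2}^{1/2}\varphi(z+e)\,dz$. For $|e|\le\frac14$,
$$\Phi''(e)=\varphi'(e+\tfrac12)-\varphi'(e-\tfrac12)\le D.$$
Independence and $\mathbb E\eta=0$ give
$$\mathbb E\varphi\big(Z\pm\eta1_{\{|Z|\le1/2\}}\big)-\mathbb E\varphi(Z)=\tfrac12\mathbb E\big(\Phi(\pm\eta)-\Phi(0)\big)\le\tfrac14D\,\mathbb E\eta^2.$$
On the other hand,
$$\mathbb E\varphi((1+\tau)Z)-\mathbb E\varphi(Z)\ge\frac\tau2\int_0^1z\big(\varphi'(z)-\varphi'(-z)\big)dz\ge\frac{\tau D}2\int_{3/4}^1z\,dz=\frac{21}{64}D\,\mathbb E\eta^2.$$
Lemma 2.3 now yields $g(Y\pm a\eta1_{\{|Z|\le1/2\}})\le g(Y+\tau aZ)$. Add these two inequalities. □

**Lemma 4.3.** *For sufficiently small $\kappa=\kappa(p)$, the function $N_\varepsilon$ is a $p$-uniformly convex and uniformly smooth r.i. norm with $\|x\|_p\le N_\varepsilon(x)\le(1+\varepsilon)\|x\|_p$. If $C$ is convex and $\|x\|_p\ge r_0$ on $C$, then $g=N_\varepsilon^p/p$ satisfies*
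$$\Delta_g(x,y)\ge\frac{\kappa r_0^{p-2}}{2p}\,\varepsilon^{1-2/p}\|x-y\|_2^2\qquad(x,y\in C).\tag{4.1}$$

*Proof.* The first and second derivatives of $v^p\chi(u/v)$ are bounded on the line $v=1$, say by $K$. For small $\kappa$, we have $\kappa\chi\le1$ and, on that line,
$$\Psi_v>0,\qquad\Psi_{uu}\ge2\kappa,\qquad\Psi_{vv}\ge1,\qquad|\Psi_{uv}|\le\kappa K.$$
The bound on $\Psi_{uu}$ comes from $\chi''=2$ when $|u|\le1$, and from $\frac12|u|^p$ when $|u|>1$. If also $\kappa K^2\le1$, the Hessian form in the direction $(\xi,\zeta)$ is at least
$$2\kappa\xi^2-2\kappa K|\xi\zeta|+\zeta^2\ge\kappa\xi^2.$$
By homogeneity, $\Psi(u,v)-\frac\kappa2v_0^{p-2}u^2$ is convex and nondecreasing in $v$ on $\{v\ge v_0\}$. Compose it with $x\mapsto(x(t),\varepsilon^{1/p}\|x\|_p)$, whose second component is convex, and integrate. It follows that
$$N_\varepsilon(x)^p-\tfrac12\|x\|_p^p-\tfrac\kappa2(\varepsilon^{1/p}r_0)^{p-2}\|x\|_2^2\quad\text{is convex on }C.\tag{4.2}$$

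Take $C=L_p$ and $r_0=0$. Then the even, $p$-homogeneous function $N_\varepsilon^p$ is convex, so $N_\varepsilon$ is a norm. It is $p$-uniformly convex by (4.2) and Clarkson's inequality. It is clearly r.i., and
$$\|x\|_p^p\le N_\varepsilon(x)^p\le(1+2\varepsilon)\|x\|_p^p\le(1+\varepsilon)^p\|x\|_p^p.$$

For smoothness, let $N_\varepsilon(x)=1$ and $\|h\|_p\le\frac14$. The second derivatives of $\Psi$ are $O((|u|+v)^{p-2})$, and $\Psi_v=O(v^{p-1})$. Also, $\|x+h\|_p+\|x-h\|_p-2\|x\|_p\le K\|h\|_p^2$. Taylor's formula and Hölder's inequality therefore give
$$N_\varepsilon(x+h)^p+N_\varepsilon(x-h)^p\le2+K\|h\|_p^2.$$
Hence $N_\varepsilon$ is uniformly smooth. Finally, (4.2) implies (4.1). □

We can now prove the lower bounds, starting with the unit interval. For $0<a\le r/8$, define
$$\omega(a)=\sup\big\{g(V_y+W)-g(V_y+W'):\ y\in U,\ |W|,|W'|\le3a1_B\big\},$$
$$\Lambda=\frac{192\,\omega(a)}{\theta^2a^2},\qquad\delta=\frac{\theta a}{64}.$$
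These numbers are finite and do not depend on $f$.

**Theorem 4.1.** *Let Assumption 3.1 hold with $I=[0,1]$. For $\|h\|_\infty,\|k\|_\infty\le\delta$, consider the inequality*
$$d_f(y;h,k)\le c\Lambda\big(\|h\|_2^2+\|k\|_2^2\big).\tag{4.3}$$

(i) *It holds at every $y\in U$ whenever $\int h=\int k=0$.*

(ii) *Every $y\in U$ can be shifted by a constant of modulus at most $a$ so that it holds for all such $h,k$, with no condition on their means.*

(iii) *If $\nabla g$ is Lipschitz on bounded sets, it holds at every $y\in U$ with no condition on the means, for a larger $\Lambda$ that is still independent of $f$.*

*Proof.* Let $y\in U$, $|\sigma|\le a$, and $m=\int h$. Put
$$Y=V_y+\sigma1_B+aZ,\qquad H=\frac m\theta1_B+(h-m)^\sharp.$$
Then $\bar Y=y+\theta\sigma$ and $\bar H=h$. By (3.1), $\|Y-y_0\|<3r/4$. Also, $\|H\|\le\|H\|_\infty\le5\delta/\theta<r/4$. Define $H'$ from $k$ in the same way. By Lemma 4.1, it suffices to prove $S(Y;2H)\le\Lambda\|h\|_2^2$, with $\sigma$ independent of $h$.

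Let $\eta=8(h-m)1_B/(\theta a)$, so that $|\eta|\le\frac14$. By convexity,
$$S(Y;2H)\le\tfrac12S\big(Y;a\eta1_{\{|Z|\le1/2\}}\big)+\tfrac12S\big(Y;\tfrac{4m}\theta1_B\big).\tag{4.4}$$
On $B$, the function $\eta$ depends only on $t$, and $Z$ depends only on $s$. Thus Lemma 4.2 applies with $\tau=192\|h-m\|_2^2/(\theta a)^2\le1$. The first term of (4.4) is at most
$$g(Y+\tau aZ)-g(Y)\le\tau\big(g(Y+aZ)-g(Y)\big)\le\Lambda\|h-m\|_2^2.$$
Taking $\sigma=0$ proves (i). It also proves (iii), because the second term of (4.4) is then at most $Km^2$, and $\|h\|_2^2=\|h-m\|_2^2+m^2$.

For (ii), let $\psi(\sigma)=g(V_y+\sigma1_B+aZ)$ on $[-2a,2a]$. The oscillation of $\psi$ is at most $\omega(a)$. Hence $\psi(\sigma)-\omega(a)\sigma^2/a^2$ has a maximizer with $|\sigma|\le a$. At this maximizer,
$$S(Y;u1_B)=\psi(\sigma+u)+\psi(\sigma-u)-2\psi(\sigma)\le2\omega(a)u^2/a^2\qquad(|u|\le a).$$
So the second term of (4.4) is at most $16\,\omega(a)m^2/(\theta a)^2\le\Lambda m^2$. □

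On the half-line, the set $R$ removes the restriction on the mean. It can also reduce the constant to zero.

**Theorem 4.2.** *Let Assumption 3.1 hold with $I=[0,\infty)$. For each $L>0$, there is $\Lambda_L\ge0$, independent of $f$, such that*
$$\limsup_{\lambda\downarrow0}\frac{d_f(y;\lambda h,\lambda k)}{\lambda^2}\le c\Lambda_L\big(\|h\|_2^2+\|k\|_2^2\big)\tag{4.5}$$
*for all $y\in U$ and all bounded $h,k$ vanishing outside $[0,L]$. If $E$ contains a bounded function that is not in $L_2$, one can take $\Lambda_L=0$ for every $L$.*

*Proof.* Put $\ell=2\theta L$. Take $a_1,\dots,a_J>0$ such that
$$w=\sum_{j=1}^Ja_j1_{[(j-1)\ell,\,j\ell)}\quad\text{satisfies}\quad\|w\|\le r/4.$$
Let $R$ consist of $2J-1$ copies of $B$. Group $B$ and these copies into pairs $B_1,\dots,B_J$, with $B\subset B_1$. Let $Z_j$ be a copy of $Z$ on each half of $B_j$, and zero elsewhere. Put
$$Y=V_y+\sum_ja_jZ_j.$$
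Then $\bar Y=y$ and $\|Y-y_0\|<3r/4$.

Let $D_j$ be the derivative of $g$ at $Y$ in the direction $a_jZ_j$, and let $\omega=1+2\sup\{|g(x)|:\|x\|\le\|y_0\|+r\}$. By differentiability and convexity,
$$\sum_jD_j\le g\Big(Y+\sum_ja_jZ_j\Big)-g(Y)<\omega.$$
Thus $D_j<\omega a_j^2/\sum_ia_i^2$ for some $j$. Permuting the amplitudes among the blocks permutes the numbers $D_j$, so we may assume $j=1$. For all small $\tau\ge0$, it follows that
$$g(Y+\tau a_1Z_1)-g(Y)\le\tau\omega a_1^2\Big/\sum_ia_i^2.\tag{4.6}$$

Let $H$ equal $h^\sharp$ on $B$, a copy of $-h^\sharp$ on the other half of $B_1$, and zero elsewhere. Then $\bar H=h$. Moreover, $2\lambda H=a_1\eta1_{\{|Z_1|\le1/2\}}$, where $\eta=\pm4\lambda h/(\theta a_1)$ on the two halves of $B_1$. On $B_1$, this $\eta$ has mean zero and is independent of $Z_1$. For small $\lambda$, Lemma 4.2 applies with
$$\tau=\frac{48\lambda^2\|h\|_2^2}{\theta^2a_1^2L}.$$
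Since $\|w\|_2^2=2\theta L\sum_ia_i^2$, (4.6) gives
$$S(Y;2\lambda H)\le\frac{192\,\omega}{\theta\|w\|_2^2}\,\lambda^2\|h\|_2^2.$$
Treat $k$ in the same way. Lemma 4.1 proves (4.5) with $\Lambda_L=192\,\omega/(\theta\|w\|_2^2)$.

Finally, suppose that $x\in E$ is bounded and $x\notin L_2$. After rearranging and scaling, $x$ is positive and nonincreasing with $\|x\|\le r/4$. Choose $a_j=x(j\ell)$. Then $w\le x$, and $\|w\|_2^2\ge\int_\ell^{(J+1)\ell}x^2\to\infty$ as $J\to\infty$. The left side of (4.5) does not depend on $J$, so it is at most zero. □

Next, we determine the exact order of the constants for the Nash–Cournot model used in [11, Example 5.2]. Let
$$f(x,y)=\langle Px+Qy+b,\,y-x\rangle,\tag{4.7}$$
where $P,Q:L_p\to L_q$ are compact and linear, $Q$ is symmetric, and $b\in L_q$. Then (A4) holds, and expansion gives
$$d_f(y;h,k)=\langle(P-Q)h,k\rangle.$$
Let $\|P-Q\|_{2\to2}\in[0,\infty]$ be the supremum of this form over bounded $h,k$ in the unit ball of $L_2$.

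Consider all $p$-uniformly convex and uniformly smooth r.i. norms with
$$\|x\|_p\le\|x\|_\circ\le(1+\varepsilon)\|x\|_p.$$
Let $c_\varepsilon(f)$ be the infimum of $\max\{c_1,c_2\}$ over these norms and all constants for which (A2) holds with $g=\frac1p\|\cdot\|_\circ^p$. We set $\inf\emptyset=\infty$.

**Theorem 4.3.** *Let $p>2$, and let $C\subset L_p[0,1]$ be closed and convex, with nonempty interior and $0\notin C$. There is $K=K(p,C)$ such that, for every bifunction (4.7) and every $0<\varepsilon\le1$,*
$$\frac1K\,\frac{\|P-Q\|_{2\to2}}{\varepsilon^{1-2/p}}\ \le\ c_\varepsilon(f)\ \le\ K\,\frac{\|P-Q\|_{2\to2}}{\varepsilon^{1-2/p}}.$$

*Proof.* Apply Theorem 4.1 in $(L_p,\|\cdot\|_p)$ with $g=\frac1p\|\cdot\|_\circ^p$ and $a=\varepsilon^{1/p}r/8$. If $|W|\le3a1_B$, then $V_y$ and $W$ have disjoint supports. Thus $\|V_y+W\|_p^p=\|V_y\|_p^p+\|W\|_p^p$, and
$$p\,\omega(a)\le(3a)^p+\big((1+\varepsilon)^p-1\big)(\|y_0\|_p+r)^p\le K\varepsilon.$$
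Hence $\Lambda\le K\varepsilon^{1-2/p}$. The defect is bilinear and independent of $y$, so Theorem 4.1(ii) and scaling give
$$\|P-Q\|_{2\to2}\le2c\Lambda.\tag{4.8}$$
This is the lower bound.

If $\|P-Q\|_{2\to2}<\infty$, then density gives
$$d_f(y;h,k)\le\tfrac12\|P-Q\|_{2\to2}\big(\|h\|_2^2+\|k\|_2^2\big)$$
for all increments in $L_p$. The upper bound follows from (4.1) with $r_0=\operatorname{dist}(0,C)$. □

We now turn to variational inequalities with nonlinear operators.

**Theorem 4.4.** *Let Assumption 3.1 hold with $f=f_A$.*

(i) *If $I=[0,1]$, then*
$$|\langle Ax-Ay,k\rangle|\le2c\Lambda\|x-y\|_2\|k\|_2$$
*for all $x,y\in U$ with $x-y\in L_2$ and all bounded $k$, provided $\int(x-y)=\int k=0$. In the setting of Theorem 4.1(iii), the conditions on the means can be dropped.*

(ii) *If $I=[0,\infty)$ and $E$ contains a bounded function outside $L_2$, then $A$ is constant on $C$.*

*Proof.* By (A4), $x\mapsto\langle Ax,k\rangle$ is continuous on $\operatorname{int}C$ for each $k\in E$.

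(i) First let $h=x-y$ be bounded. For large $N$, apply (4.3) to $(h/N,k/N)$ at the points $y+ih/N$, $0\le i<N$. Summing gives
$$\langle Ax-Ay,k\rangle\le c\Lambda\big(\|h\|_2^2+\|k\|_2^2\big).$$
Now optimize over real multiples of $k$. For unbounded $h$, truncate it, subtract the mean where required, and pass to the limit.

(ii) Every interior point can serve as $y_0$. Let $h,k$ be bounded with bounded supports. Theorem 4.2, applied to $k$ and $-k$, shows that $\lambda\mapsto\langle A(y+\lambda h),k\rangle$ has right derivative zero as long as $y+\lambda h\in\operatorname{int}C$. Being continuous, this function is constant. By density of such $h$ and $k$, the operator $A$ equals some $A_0$ on $\operatorname{int}C$.

Continuity of $f_A$ then gives $\langle Ax-A_0,z-x\rangle=0$ for all $x,z\in C$. Since $C$ has interior points, $Ax=A_0$. □

The criterion in part (ii) is exact.

**Theorem 4.5.** *Let $E$ be a $p$-uniformly convex and uniformly smooth r.i. space on $[0,\infty)$, where $p\ge2$. Let $C\subset E$ be bounded, closed, and convex, with nonempty interior and $0\notin C$. The following are equivalent.*

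(a) *For some admissible $g$ and some nonconstant $A$, the bifunction $f_A$ satisfies (A2) and (A4).*

(b) *For some nonconstant monotone $A$, the bifunction $f_A$ satisfies (A1)–(A4) with $g=\frac1p\|\cdot\|_\circ^p$, where $\|\cdot\|_\circ$ is an equivalent $p$-uniformly convex and uniformly smooth r.i. norm.*

(c) *Every bounded function in $E$ belongs to $L_2$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 4.4(ii).

Assume (c), and put $\phi(t)=\|1_{[0,t]}\|$. The unit vectors $1_{[0,t]}/\phi(t)$ and $1_{[t,2t]}/\phi(t)$ are at distance at least $1$. By uniform convexity, $\phi(2t)\le2^\alpha\phi(t)$ for some $\alpha\in(0,1)$ and all $t$. The decreasing rearrangement $x^*$ of $|x|$ therefore satisfies
$$x^*(t)\le\|x\|/\phi(t)\le K\|x\|\,t^{-\alpha}\qquad(0<t\le1).$$
Choose $s\in(1,2)$ with $s\alpha<1$. Splitting $x$ at the height $x^*(1)$ and using (c), we obtain $E\subset L_2+L_s$. The inclusion is continuous by the closed graph theorem.

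Equip $L_2+L_s$ with the r.i. norm
$$\nu(x)=\inf\big\{(\|u\|_2^2+\|v\|_s^2)^{1/2}:x=u+v\big\}.$$
This is a quotient norm of $L_2\oplus_2L_s$, so it is uniformly smooth. The function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex [1]. This property passes to the sum and the quotient, so $\frac12\nu^2$ is $(s-1)$-strongly convex with respect to $\nu$.

Set $\|x\|_\circ^p=\|x\|^p+\nu(x)^p$. This equivalent r.i. norm is inherited from $E\oplus_p(L_2+L_s)$, so it is $p$-uniformly convex and uniformly smooth. Since $C$ is weakly compact and $0\notin C$, we have $\nu\ge r_0>0$ on $C$. Writing $\nu^p/p$ as a convex function of $\nu^2/2$ gives
$$\Delta_g(x,y)\ge\nu(y)^{p-2}\Delta_{\nu^2/2}(x,y)\ge\tfrac12(s-1)r_0^{p-2}\nu(x-y)^2\qquad(x,y\in C).$$

Now take $Ax=(\int_0^1x)1_{[0,1]}$. It is monotone and nonconstant on $C$, and $f_A$ satisfies (A1), (A3), and (A4). Since $|\int_0^1h|\le\sqrt2\,\nu(h)$, we have $d_{f_A}(y;h,k)\le\nu(h)^2+\nu(k)^2$. This gives (A2). □

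The variational inequality theorem of [11] is derived through (A2), but it assumes only that $A$ is weakly sequentially continuous. For the usual norm of $L_p$, this weaker continuity already forces $A$ to be constant.

**Theorem 4.6.** *Let $E=L_p(I)$ with $p>2$, and let $g=\frac1p\|\cdot\|_p^p$. Let $C$ be closed and convex with nonempty interior, and let $f_A$ satisfy (A2). Suppose that $A$ is weakly sequentially continuous, or that $f_A(\cdot,z)$ is weakly sequentially upper semicontinuous for every $z\in C$. Then $A$ is constant.*

*Proof.* We use (2.1) with the estimates
$$S(y;2h)\le K\int(|y|+|h|)^{p-2}h^2,\qquad S(y;2h)\le K\|h\|_p^p\ \text{ if }yh=0.$$
Fix bounded functions $u,u'\in\operatorname{int}C$. Choose $r>0$ so that $C$ contains the $2r$-neighborhood of $[u,u']$. Let $G\subset I$ have measure $m>0$, so small that all the uniformly bounded perturbations on $G$ used below have norm less than $r$. Write $u_G=u1_{I\setminus G}$. The constants below do not depend on $G$ or on the integer $N$.

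Divide $[u_G,u'_G]$ into $N$ equal parts. Apply (2.1) on each part with $k=\pm N^{-2/p}1_G$, noting that the base points vanish on $G$. Summing gives $|\langle Au_G-Au'_G,1_G\rangle|\le KN^{2/p-1}$. Hence
$$\langle Au_G-Au'_G,1_G\rangle=0.\tag{4.9}$$

Next, put $w_j=u_G+(j/N)u1_G$ and $R_n=\{t:\sin(2\pi nt)>0\}$. For $0\le j<N$, define
$$y_n=u_G+\frac{2j}Nu1_{G\setminus R_n},\qquad h_n=\frac2Nu1_{G\cap R_n}.$$
Then $y_nh_n=0$, $y_n\rightharpoonup w_j$, and $y_n+h_n\rightharpoonup w_{j+1}$. Taking $k=\pm N^{-p/2}1_G$ in (2.1), we get
$$|\langle A(y_n+h_n)-Ay_n,1_G\rangle|\le KmN^{-p/2}.\tag{4.10}$$

Let $x_n\rightharpoonup x$ be either of these two sequences. We claim that
$$\limsup_n|\langle Ax_n-Ax,1_G\rangle|\le Km^{1+1/p}.\tag{4.11}$$
This is immediate under weak continuity. Under upper semicontinuity, take $z=x\pm rm^{-1/p}1_G\in C$ and write
$$\langle Ax_n-Ax,z-x\rangle=f_A(x_n,z)-f_A(x,z)+\langle Ax_n-Ax,x_n-x\rangle+o(1).$$
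By (2.1) with $h=k=x_n-x$, the last pairing is at most $Km$. This proves (4.11).

Combine (4.10) and (4.11), sum over $j$, and do the same for $u'$. Together with (4.9), this gives
$$\frac1m\Big|\int_G(Au-Au')\Big|\le K\big(N^{1-p/2}+Nm^{1/p}\big).$$
If $Au\ne Au'$, choose $G$ inside a set where $Au-Au'$ has one sign and is bounded away from zero. Letting $m\to0$ and then $N\to\infty$ gives a contradiction. Thus $A$ takes a single value $A_0$ at the bounded interior points.

Finally, let $x\in C$ and $\|k\|_p\le r$. For small $\lambda>0$, choose a bounded function $y$ within distance $\lambda^2$ of $x+\lambda(u-x)$. Then $y$ and $y+\lambda k$ are interior points. By (2.1), $\lambda\langle Ax-A_0,k\rangle\le K\lambda^2$. Therefore $Ax=A_0$. □

## 5. EXAMPLES

The following examples show why our hypotheses are needed. Throughout, $p>2$.

**Example 5.1** (invariance). On $L_p[0,1]$, let $Ax=\langle e,x\rangle e$, where $e(t)=t^{-1/2}\in L_q\setminus L_2$. Then $f_A$ satisfies (A1), (A3), (A4), and (1.2). Inequality (4.8) is valid for every admissible $g$, and $\|A\|_{2\to2}=\infty$. So (A2) fails for every admissible $g$ on every feasible set with interior points.

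The norm $(\|x\|_p^p+|\langle e,x\rangle|^p)^{1/p}$, which is not r.i., behaves differently. On the half-space $\{\langle e,x\rangle\ge1\}$, its Bregman distance is at least $\frac12\langle e,x-y\rangle^2$. Hence (A2) holds there.

**Example 5.2** (the mean). On $C=L_p[0,1]$, put
$$\psi(u)=\tfrac23|u|^{3/2},\qquad g(x)=\tfrac1p\|x\|_p^p+\psi\Big(\int x\Big),\qquad Ax=\psi'\Big(\int x\Big)1_{[0,1]}.$$
The function $g$ is admissible, and (A4) holds. The inequality
$$(\psi'(u)-\psi'(v))(w-v)\le\Delta_\psi(v,u)+\Delta_\psi(w,v)$$
and (2.2) give (A2). For constant increments $\lambda>0$, however, $d_{f_A}(0;\lambda,\lambda)=\lambda^{3/2}$. Thus the restriction on the means in Theorem 4.1(i) cannot be removed.

**Example 5.3** (joint weak continuity). Split $I$ into two parts of equal measure and identify them, so that $x=(x_1,x_2)$ in $C=L_p(I)$. Let $\zeta\in C_c^\infty(\frac12,2)$ satisfy $\zeta(s)=s$ near $1$. Put $X(u,v)=v^p\zeta(u/v)$ for $v>0$, and $X=0$ otherwise.

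The second derivatives of $X$ are $O(\min\{|u|,|v|\}^{p-2})$. For small $\kappa>0$, the function $\Phi(u,v)=|u|^p-|v|^p+\kappa X(u,v)$ is therefore convex–concave. Define
$$f(x,y)=\int\big(\Phi(y_1,x_2)-\Phi(x_1,y_2)\big).$$
This bifunction is continuous and antisymmetric, convex in $y$, and concave in $x$. It satisfies (A1) and (A3), and each $f(\cdot,y)$ is weakly upper semicontinuous. Its defect is
$$\kappa\int\Big(\int_{y_1}^{y_1+k_1}\!\!\int_{y_2}^{y_2+h_2}X_{uv}\,dv\,du-\int_{y_1}^{y_1+h_1}\!\!\int_{y_2}^{y_2+k_2}X_{uv}\,dv\,du\Big).$$
Since $|X_{uv}|\le K|uv|^{p/2-1}$, (2.2) gives (A2) for $g=\frac1p\|\cdot\|_p^p$.

Every ball contains a point $y$ such that $y_1=y_2$ is positive and unbounded on some bounded set $G$. For bounded $e$ of mean zero supported in $G$,
$$\lambda^{-2}d_f\big(y;\lambda(0,e),\lambda(e,0)\big)\to\kappa(p-1)\int y_1^{p-2}e^2\qquad(\lambda\downarrow0).$$
This is not bounded by any multiple of $\|e\|_2^2$. Hence (A4) cannot be weakened to upper semicontinuity in Theorems 4.1 and 4.2.

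**Example 5.4** (atoms and interior points). On $\ell_p$, the nonconstant operator $Ax=(|x_1|^{p-2}x_1,0,0,\dots)$ satisfies (A2) and (A4) for the usual norm, by the argument of Example 5.2. On $L_p[0,\infty)$, the same is true of $Ax=(\int_0^1x)1_{[0,1]}$ on the set $\{x:x\ge1\text{ on }[0,1]\}$, by (2.2). This set has empty interior. Theorem 4.4(ii) thus needs both a nonatomic measure and an interior point.

## 6. CONCLUSION

We examined the hypotheses of [11] for admissible Bregman functions and feasible sets with interior points. On $[0,1]$, they imply a local Hilbert space condition, apart from the direction of the mean. On $L_p[0,1]$, $p>2$, for the Nash–Cournot problems of Theorem 4.3, the best constant under distortion $1+\varepsilon$ has order $\varepsilon^{-(1-2/p)}\|P-Q\|_{2\to2}$. On $L_p[0,\infty)$, $p>2$, no admissible function accommodates a nonconstant operator. The examples show that new problems do appear once rearrangement invariance is given up or, for general bifunctions, once joint weak continuity is relaxed.
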